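# The best worst-case rate of Fourier-based series expansions for the resolvents of linear elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Series expansions for the fields in a composite alternate operations that are local in real space with operations that are local in Fourier space. We determine how fast such schemes can converge on $\mathbb R^d$, $d\ge2$, in the worst case over geometries and sources. We allow arbitrary bounded Fourier multipliers, any finite number of auxiliary fields, and bounded scalar coefficients chosen adaptively. For elasticity tensors lying between two strictly ordered isotropic tensors, the least error after $N$ passes through Fourier space is, up to constant factors, $[(\sqrt{\sigma_*}-1)/(\sqrt{\sigma_*}+1)]^N$. The effective contrast $\sigma_*$ is given by one of four explicit formulas. It is less than four times the shear contrast, whatever the bulk moduli. A stationary series attains this rate. In one regime it is strictly faster in the worst case than the strain-based and stress-based conjugate gradient methods with isotropic reference media. We also prove that the rate of Milton's subspace substitution series is optimal among these schemes for a family of two-phase problems that includes his conductivity and Schrödinger examples, at every complex $z\notin[0,1]$.

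**Keywords:** Resolvent, Series Expansions, Lower Bounds, Laminates, Translation Method.

**MSC codes:** 65F10, 65B10, 74Q05, 35B27, 49J45

## 1. Introduction

We ask how rapidly a series expansion can converge to the solution operator

$$G_L=\Gamma(\Gamma L\Gamma)^{-1}\Gamma \tag{1.1}$$

on $L^2(\mathbb R^d;\mathcal T)$. Here $d\ge 2$, $\mathcal T$ is a complex Hilbert space of finite dimension $\nu$, and:

- $\Gamma$ is a Fourier multiplier whose symbol $\Gamma(k)$ is an orthogonal projection, continuous for $k\ne0$. The inverse in (1.1) is taken on the range $\mathcal E$ of $\Gamma$.
- For each unit vector $n$, $\Gamma(k)$ has a limit $\Gamma_n$ as $|k|\to\infty$ with $k/|k|\to\pm n$.
- The *medium* $L(x)$ is a measurable function with values in a known compact set $\mathcal L$ of operators on $\mathcal T$. For some $\theta$, the Hermitian part of $e^{i\theta}L$ is positive definite for all $L\in\mathcal L$. Hence $g=\sup_L\|G_L\|$ is finite.

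Milton [1] takes $L=I-Q/z$ with $Q$ a projection, so that (1.1) is essentially the resolvent of $\Gamma Q\Gamma$. By substituting non-orthogonal subspaces in a space three times larger, he obtains a series with the rate of the conjugate gradient method. He also suggests that a more general reference tensor, together with an additional shift $M$, might converge faster. To find the limit of all such devices we use a definition that covers them.

A *chain of depth $N$* is an operator

$$F_L=U_N(L(x))\,M_N\,U_{N-1}(L(x))\cdots M_1\,U_0(L(x)). \tag{1.2}$$

The $U_j$ are bounded Borel matrix functions on $\mathcal L$, and the $M_j$ are bounded matrix Fourier multipliers. Their sizes are finite but unrestricted. They may depend on $\mathcal L$ and $N$, but not on the medium.

A *scheme of depth $N$* consists of finitely many chains $F^j$ and returns $\sum_j\gamma_jF^j_Lh$ as its approximation to $G_Lh$. The coefficient vector $\gamma$ may depend in any way on the medium and on $h$, provided it stays in a bounded set. The error of the scheme is

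$$\sup_{L(\cdot),\,h\neq0}\ \Big\|\sum_j\gamma_jF_L^jh-G_Lh\Big\|\Big/\|h\|,$$

and $\varepsilon_N(\mathcal L)$ denotes the infimum of this error over all schemes of depth $N$.

The truncations of all the series in [1] are schemes. So, for positive definite media, is the conjugate gradient method preconditioned by a uniform reference medium. Its coefficients are bounded because the roots of its residual polynomial lie in the spectral interval. Methods that act nonlinearly on fields point by point are not covered, nor are methods that build coarse spaces from the geometry.

We determine $\varepsilon_N$ up to factors independent of $N$ in two cases, described in the next section. We write $\varepsilon_N\asymp r^N$ if $cr^N\le\varepsilon_N\le Cr^N$ for all $N\geq1$, with $c,C>0$ independent of $N$. Using the principal square root, put

$$u(\sigma)=\frac{\sqrt\sigma-1}{\sqrt\sigma+1}.$$

## 2. Two families of examples and their best rates

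### 2.1 Elasticity

Let $\mathcal T$ be the complex symmetric $d\times d$ matrices. Let $\Gamma(k)$ project onto the matrices $w\odot k=\frac12(w\otimes k+k\otimes w)$. Its kernel consists of the stresses $J$ with $Jk=0$.

Let $\Lambda_h$ and $\Lambda_s$ project onto multiples of the identity and onto trace-free matrices. After division by 2, the isotropic tensor with bulk modulus $\kappa$ and shear modulus $\mu$ is

$$L(m,\mu)=(d-1)m\Lambda_h+\mu\Lambda_s,\qquad m=\frac{d\kappa}{2(d-1)}.$$

Fix $0<m_0<m_1$ and $0<\mu_0<\mu_1$, let $L_i=L(m_i,\mu_i)$, and define

$$X=\frac{m_1-m_0}{\mu_1-\mu_0},\qquad Y=\frac{1/m_0-1/m_1}{1/\mu_0-1/\mu_1},\qquad \beta=\frac{(m_1-m_0)(\mu_1-\mu_0)}{(m_0+\mu_0)(m_1+\mu_1)}.$$

Note that $XY\le1$ exactly when $m_1/m_0\le\mu_1/\mu_0$. The *effective contrast* $\sigma_*$ is defined by the following table. The formulas agree where cases overlap.

| Case | $d\ge3$ | $d=2$ | $\sigma_*$ |
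|---|---|---|---|
| (a) | $XY\le1$ | does not occur | $\sigma_a=\mu_1/\mu_0$ |
| (b) | $XY\ge1,\ X\le1$ | does not occur | $\sigma_b=\dfrac{m_1+\mu_1}{m_0+\mu_0}$ |
| (c) | $XY\ge1,\ Y\le1$ | $Y\le1$ | $\sigma_c=\dfrac{1/m_0+1/\mu_0}{1/m_1+1/\mu_1}$ |
| (d) | $X\ge1,\ Y\ge1$ | $Y\ge1$ | $\sigma_d=(\sqrt{1+\beta}+\sqrt\beta)^2$ |

**Theorem 1.** *Let $\mathcal L$ be a compact set of real symmetric elasticity tensors that contains $L_0$ and $L_1$, and whose members satisfy $L_0\le L\le L_1$. Then*

$$\varepsilon_N(\mathcal L)\asymp u(\sigma_*)^N .$$

*The upper bound is attained by the stationary series (6.3). Moreover $\sigma_*<4\mu_1/\mu_0$.*

Thus the lower bound needs only the two isotropic phases, while the series works for every medium between them, anisotropic or not.

### 2.2 The resolvents treated by subspace substitution

Let $Q=\chi(x)\Pi$, where $\chi$ is a characteristic function and $\Pi$ is a fixed orthogonal projection on $\mathcal T$. Suppose that $0\le z^-<z^+\le1$ and

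$$z^-\Pi\le\Pi\Gamma(k)\Pi\le z^+\Pi\quad\text{for all }k. \tag{2.1}$$

The nonzero spectrum of $\Gamma Q\Gamma$ then lies in $[z^-,z^+]$ for every geometry.

**Theorem 2.** *Assume (2.1). Assume also that there are a nonzero $e$ in the range of $\Pi$, a point $k_0$ where $\Gamma$ is continuous, and a unit vector $n$ such that*

$$\Pi\Gamma(k_0)e=z^+e,\qquad \Pi\Gamma_ne=z^-e .$$

*Then for every $z\in\mathbb C\setminus[0,1]$,*

$$\varepsilon_N(\{I,\,I-\Pi/z\})\asymp|v|^N,\qquad v=u\Big(\frac{z-z^-}{z-z^+}\Big).$$

This $|v|$ is the rate obtained in [1]. Both examples of [1] satisfy the hypotheses with $[z^-,z^+]=[0,1]$:

- For conductivity, $\Pi=I$ and $\Gamma(k)=k\otimes k/|k|^2$. Take $e=k_0\perp n$.
- For the Schrödinger equation, after rescaling, $\Gamma(k)$ projects onto $(ik,1)$ and $\Pi$ onto the last component. Take $k_0=0$.

Other intervals arise whenever $\Gamma$ is homogeneous, $\Pi$ has rank one, and $\Pi\Gamma(k)\Pi$ is not constant. Then $z^\pm$ are its extreme values.

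## 3. Rates that were already known

The use of fast Fourier transforms to sum such series is due to Moulinec and Suquet [2]. The accelerated series of Eyre and Milton [3], extended to elasticity in [4] (see also [5, Chapter 14]), has the guaranteed rate $u(\max\{m_1/m_0,\mu_1/\mu_0\})$. A family of expansions for two elastic phases is optimized in [6]. For two planar phases, Moulinec, Suquet and Milton [7] observe that the Cherkaev–Lurie–Milton shift equalizes the Poisson ratios, which leads to the rate $u(\sigma_c)$.

Conjugate gradients were brought into this field in [8, 9]. With reference tensor $L_0$, the strain formulation has condition number at most $\max\{\sigma_a,\sigma_b\}$. The stress formulation has condition number at most $\max\{\sigma_a,\sigma_c\}$, or $\sigma_c$ if $d=2$.

So known methods reach the rates in cases (a), (b) and (c), and what is new there is that no scheme does better. In the interior of case (d), the rate improves on the guarantees just listed, and it is again optimal.

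Lower bounds for linear systems, from Nemirovsky [10] to Dereziński, Epperly and Meyer [11], treat the matrix as a black box. They do not apply here, since $\Gamma$ is a specific known operator and a scheme may use any other multiplier. The distinction matters. When the shear modulus is uniform, Hill [12] solves the elastic problem explicitly, however large the condition number. We know of no earlier lower bound for the class (1.2).

## 4. The idea behind the lower bounds

In a two-phase medium, a chain of depth $N$ is a polynomial of degree at most $N+1$ in $\chi$. Fill thin layers independently with phase 1, each with probability $t$. The expected value of the chain is then a polynomial of degree at most $N+1$ in $t$. This is the symmetrization argument of Minsky and Papert [13], familiar from the approximation of Boolean functions [14].

The true solution, on the other hand, tends to that for a laminate with volume fraction $t$. Suppose the laminate equations become singular at some $t_*\notin[0,1]$. Then polynomials in $t$ cannot approximate their solution on $[0,1]$ faster than $t_*$ permits.

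The task is to find the nearest singularity, and we may vary the direction of the layers from place to place. A single direction suffices for Theorem 2 and for case (a). Case (d) uses concentric spherical layers, and cases (b) and (c) use a further lamination inside that spherical structure. Radial constructions of this kind occur in Talenti's work on the Cordes condition [15] and in Schulgasser's sphere assemblage [16].

## 5. Obtaining the lower bounds

Until Section 5.4, $L_0$ and $L_1$ are any two members of $\mathcal L$. We put $\Delta=L_1-L_0$.

### 5.1 Adaptive coefficients do not help

**Lemma 1.** *If a scheme has error $\varepsilon$, there is a single vector $\gamma$ with $\|\sum_j\gamma_jF^j_L-G_L\|\le\varepsilon$ for all media.*

*Proof.* Suppose media $L^s$ agree with $L$ on each bounded set for all large $s$. Then $U_j(L^s)\to U_j(L)$ strongly, so $F_{L^s}\to F_L$ strongly. Also $G_{L^s}-G_L=G_{L^s}(L-L^s)G_L\to0$ strongly. It therefore suffices to treat media equal to $L_0$ outside a bounded set.

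Take finitely many such media $L^{(i)}$, unit sources $h_i$, and weights $w_i\ge0$ with sum 1. Let $\mathcal B$ be a closed ball containing all coefficient vectors of the scheme, and put

$$\phi_i(\gamma)=\Big\|\sum_j\gamma_jF^j_{L^{(i)}}h_i-G_{L^{(i)}}h_i\Big\|^2 .$$

Choose distinct points $x_i$. For large $s$, form one medium by translating the inhomogeneity of each $L^{(i)}$ by $sx_i$. As source use the sum of the corresponding translates of $\sqrt{w_i}\,h_i$.

The operators $F^j_L$ and $G_L$ are covariant under translation. Seen from the $i$th copy, they converge strongly to $F^j_{L^{(i)}}$ and $G_{L^{(i)}}$ as $s\to\infty$. Translates of fixed fields by different $sx_i$ become orthogonal. Passing to a subsequence along which the chosen coefficients converge, we find $\gamma\in\mathcal B$ with $\sum_iw_i\phi_i(\gamma)\le\varepsilon^2$.

The $\phi_i$ are convex and the weights were arbitrary. The minimax theorem gives $\gamma\in\mathcal B$ with $\max_i\phi_i(\gamma)\le\varepsilon^2$. By compactness of $\mathcal B$, one $\gamma$ serves for all media and sources. ∎

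### 5.2 Averaging over random laminates

For a unit vector $n$, let $D_n(t)$ be the determinant of $\Gamma_n(L_1-t\Delta)\Gamma_n$ on the range of $\Gamma_n$. It has no zeros in $[0,1]$. Where $D_n(t)\neq0$, define

$$\Theta_{t,n}=-\Gamma_n[\Gamma_n(L_1-t\Delta)\Gamma_n]^{-1}\Gamma_n\Delta,\qquad L_{t,n}=L_0+t\Delta+t(1-t)\Delta\Theta_{t,n}. \tag{5.1}$$

This is the classical lamination formula [17; 5, Chapter 9].

A *pattern* is a finite family of disjoint cubes $\Omega_i$, each with a unit vector $n_i$. It defines a tensor field $L[t]$, equal to $L_{t,n_i}$ on $\Omega_i$ and to $L_0$ elsewhere.

**Lemma 2.** *Suppose a scheme of depth $N$ has error $\varepsilon$. For every pattern there is an operator polynomial $P(t)$ of degree at most $N+1$ such that, for $t\in[0,1]$ and $E\in\mathcal E$,*

$$\|P(t)\|\le g+\varepsilon,\qquad \|P(t)\Gamma L[t]E-E\|\le\varepsilon\|\Gamma L[t]E\| .$$

*Proof.* Cut $\Omega_i$ by the planes $x\cdot n_i\in\delta\mathbb Z$. Fill the pieces independently, with $L_1$ with probability $t$ and with $L_0$ otherwise. Put $L_0$ outside the cubes. This gives a random medium $L=L_0+\chi\Delta$. On $\Omega_i$ we have $\chi=t+\psi_i$, where $\psi_i$ depends only on $x\cdot n_i$ and has mean zero. Set $\psi_i=0$ on slabs that miss $\Omega_i$.

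Each $U_j(L)$ is affine in the finitely many Bernoulli variables. With $\gamma$ from Lemma 1, it follows that $P_\delta(t)=\mathbb E\sum_j\gamma_jF^j_L$ is a polynomial of degree at most $N+1$. It satisfies $\|P_\delta(t)-\mathbb EG_L\|\le\varepsilon$ on $[0,1]$. Its coefficients are therefore bounded, and they converge in the weak operator topology along some sequence $\delta\to0$. Let $P$ be the limit. It remains to show, for fixed $t\in[0,1]$ and $E\in\mathcal E$, that

$$\mathbb E\,G_L\Gamma L[t]E\to E. \tag{5.2}$$

We first claim that for every $f\in L^2$,

$$\mathbb E\|\Gamma(\psi_if)-\psi_i\Gamma_{n_i}f\|^2\to0. \tag{5.3}$$

Since $|\psi_i|\le1$, we may assume $\hat f\in C_c^\infty$. Then $\widehat{\psi_if}$ is supported in a fixed tube around the line $\mathbb Rn_i$. By independence, $\mathbb E|\widehat{\psi_if}(k)|^2$ is at most a constant times $\sum_{\text{slabs}}(\int_{\text{slab}}|f|)^2$, which tends to zero. So any bounded part of the tube contributes nothing in the limit. Far along the tube, $\Gamma(k)$ is close to $\Gamma_{n_i}$. This proves (5.3).

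Now put

$$w_i=1_{\Omega_i}\Theta_{t,n_i}E,\qquad w_i'=1_{\Omega_i}\Delta E+(L_1-t\Delta)w_i,\qquad E_\delta=E+\sum_i\psi_iw_i .$$

Then $\Gamma_{n_i}w_i=w_i$ and $\Gamma_{n_i}w_i'=0$. Since $\chi\psi_i=(1-t)(t+\psi_i)$ on $\Omega_i$,

$$LE_\delta=L[t]E+\sum_i\psi_iw_i' .$$

By (5.3), $E_\delta-\Gamma E_\delta\to0$ and $\Gamma LE_\delta\to\Gamma L[t]E$ in mean square. As $\Gamma E_\delta=G_L\Gamma L\Gamma E_\delta$, we get $G_L\Gamma L[t]E-E_\delta\to0$ in mean square. Finally $\mathbb EE_\delta=E$, which gives (5.2). ∎

### 5.3 Resonant volume fractions

Let $\mathcal S$ be a set of directions on which $D_n=D$ does not depend on $n$. We call $t_*\in\mathbb C\setminus[0,1]$ *resonant* if $D(t_*)\ne0$ and

$$\inf\|\Gamma L[t_*]E\|=0 .$$

The infimum is over unit fields $E\in\mathcal E$ and patterns with directions in $\mathcal S$.

**Proposition 3.** *If $t_*$ is resonant and $r=|u(1-1/t_*)|$, then $\varepsilon_N\ge cr^N$ for all $N$, with $c>0$ independent of $N$.*

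*Proof.* The map $t\mapsto u(1-1/t)$ takes the complement of $[0,1]$ conformally onto the unit disk, and sends $\infty$ to $0$. The maximum principle gives Bernstein's inequality

$$\|p(t_*)\|\le r^{-j}\max_{[0,1]}\|p\|$$

for vector or operator polynomials $p$ of degree at most $j$.

Take a scheme with error $\varepsilon$, a pattern, and a unit field $E\in\mathcal E$. The function

$$p(t)=D(t)\big(E-P(t)\Gamma L[t]E\big)$$

is a polynomial of degree at most $N+\nu+2$. By Lemma 2, $\|p\|\le C_0\varepsilon$ on $[0,1]$, where $C_0$ does not depend on the scheme, the pattern or $E$. Applying Bernstein's inequality to both $p$ and $P$ gives

$$|D(t_*)|\Big(1-(g+\varepsilon)r^{-N-1}\|\Gamma L[t_*]E\|\Big)\le C_0\varepsilon\, r^{-N-\nu-2}.$$

Letting $\|\Gamma L[t_*]E\|\to0$ gives $\varepsilon\ge |D(t_*)|\,r^{N+\nu+2}/C_0$. ∎

The simplest resonances are *plane waves*. Suppose that $D_n(t_*)\ne0$, that $\Gamma$ is continuous at $k_0$, and that

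$$\Gamma(k_0)E_0=E_0\ne0,\qquad\Gamma(k_0)L_{t_*,n}E_0=0. \tag{5.4}$$

Then $t_*$ is resonant with $\mathcal S=\{n\}$. Indeed, let $\hat E(k)$ be $\Gamma(k)E_0$ times a narrow bump at $k_0$, normalized, and use one sufficiently large cube.

**Proof of Theorem 2.** Take $L_0=I$, $L_1=I-\Pi/z$ and $t_*=(z-z^-)/(z^+-z^-)$. Then $|u(1-1/t_*)|=|v|$.

If $D_n(t_*)$ vanished, we would have $z=(1-t_*)\lambda$ for a positive eigenvalue $\lambda$ of $\Gamma_n\Pi\Gamma_n$. This gives $z=\lambda z^+/(\lambda+z^+-z^-)\in[0,1]$, which is excluded.

Formula (5.1) becomes

$$L_{t,n}=I-t\,\Pi\,[z-(1-t)\Pi\Gamma_n\Pi]^{-1}\Pi .$$

Let $E_0=\Gamma(k_0)e$, so that $\Pi E_0=z^+e\neq0$. Since $z-(1-t_*)z^-=t_*z^+$, we get $L_{t_*,n}E_0=E_0-e$. Hence (5.4) holds, and Proposition 3 gives the lower bound.

For the upper bound, write

$$G_L=\Gamma+\Gamma Q(z-Q\Gamma Q)^{-1}Q\Gamma .$$

On the range of $Q$, the spectrum of $Q\Gamma Q$ lies in $[z^-,z^+]$. The Chebyshev expansion of $(z-\lambda)^{-1}$ on that interval, truncated at degree $N-2$, has error $O(|v|^N)$. It gives a scheme of depth $N$. ∎

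### 5.4 The resonances of elasticity

We return to the setting of Theorem 1. By isotropy $D_n$ does not depend on $n$, so $\mathcal S$ may be the whole sphere. Put

$$t_*=-\frac1{\sigma_*-1},\qquad\text{so that}\quad 1-1/t_*=\sigma_* .$$

Since $L_1-t_*\Delta>0$, we have $D(t_*)\ne0$. The lower bound in Theorem 1 will follow once we show that $t_*$ is resonant.

**The laminate tensor.** Given $n$, every real symmetric matrix has a unique decomposition

$$E=E^\circ+E^\times+\xi\,n\otimes n+\eta Z_n,\qquad Z_n=\tfrac2dI-n\otimes n .$$

Here $E^\circ$ is trace-free with $E^\circ n=0$, and $E^\times=w\odot n$ with $w\perp n$. In these coordinates,

$$E:L(m,\mu)E=\mu|E^\circ|^2+\mu|E^\times|^2+\tfrac{d-1}{d}\big[m(\xi+\eta)^2+\mu(\xi-\eta)^2\big].$$

We will also use the tensor

$$T=L(-1,1),\qquad TE=E-(\operatorname{tr}E)I .$$

Write $\langle f\rangle=(1-t)f_0+tf_1$. For $t\in[0,1]$, formula (5.1) says that $E:L_{t,n}E$ is the least mean energy of two strains that have mean $E$ and differ only in $\xi$ and $E^\times$. Completing the square in $\xi$ and minimizing gives Backus's formula [18]. After subtracting $\alpha T$, for any real $\alpha$, it reads

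$$E:(L_{t,n}-\alpha T)E=(\langle\mu\rangle-\alpha)|E^\circ|^2+(\langle1/\mu\rangle^{-1}-\alpha)|E^\times|^2+\tfrac{d-1}{d}\Big[\frac{(\xi+B_\alpha\eta)^2}{A}+H_\alpha\eta^2\Big], \tag{5.5}$$

where

$$A=\Big\langle\frac1{m+\mu}\Big\rangle,\qquad B_\alpha=\Big\langle\frac{m-\mu+2\alpha}{m+\mu}\Big\rangle,\qquad H_\alpha=\Big\langle\frac{4(m+\alpha)(\mu-\alpha)}{m+\mu}\Big\rangle .$$

Expanding the averages shows that

$$B_\alpha^2+AH_\alpha=1+4t(1-t)\beta. \tag{5.6}$$

These identities are rational in $t$, so they hold at $t_*$. From now on $t=t_*$. Then $\langle f\rangle=(\sigma_*f_0-f_1)/(\sigma_*-1)$, and both $A$ and $\langle1/\mu\rangle$ are positive.

**A radial test for resonance.** For a real $d\times d$ matrix $F$ with symmetric part $F^s$, define

$$f(F)=\min_{|n|=1}\big|L_{t_*,n}F^s-\alpha\big(F^T-(\operatorname{tr}F)I\big)\big|^2 .$$

This function is continuous, with $0\le f(F)\le C|F|^2$. It vanishes at every symmetric matrix in the kernel of some $L_{t_*,n}-\alpha T$.

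Its quasiconvex envelope $f^{qc}(F)$ is the infimum of the mean of $f(F+\nabla\varphi)$ over a ball, taken over Lipschitz $\varphi$ vanishing on the boundary. We use two standard facts [19, Chapters 5, 6 and 9].

1. The envelope is continuous and convex along rank-one lines, and $0\le f^{qc}\le f$.
2. For a ball $\Omega$ and $y\in W^{1,2}_0(\Omega;\mathbb R^d)$, there are $y_j\in W_0^{1,2}(\Omega;\mathbb R^d)$ with $y_j\to y$ in $L^2$ and $\int f(\nabla y_j)\to\int f^{qc}(\nabla y)$.

The envelope inherits from $f$ the symmetry $f^{qc}(sOFO^T)=s^2f^{qc}(F)$, for real $s$ and orthogonal $O$. Let $e_1,\dots,e_d$ be the standard basis and put $Z=Z_{e_d}$.

**Lemma 4.** *If $f^{qc}(Z)=0$ for some $\alpha$, then $t_*$ is resonant.*

*Proof.* Suppose instead that $\|\Gamma L[t_*]E\|\ge c\|E\|$ for all patterns and all $E\in\mathcal E$, with $c>0$. Take a real displacement $y\in C_c^\infty$ and let $E=(\nabla y)^s$.

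The field $V=(\nabla y)^T-(\operatorname{div}y)I$ is divergence free, hence orthogonal to all gradients. Test $L[t_*]E$ against strains $(\nabla w)^s$ and use Korn's inequality $\|\nabla w\|^2\le2\|(\nabla w)^s\|^2$. This gives

$$\|\Gamma L[t_*]E\|^2\le2\|L[t_*]E-\alpha V\|^2 .$$

Cover the support of $y$ by small cubes. In each, choose the direction that attains the minimum defining $f(\nabla y)$ at the centre. As the cubes shrink, the right side tends to $2\int f(\nabla y)$. Using Korn's inequality once more,

$$\int f(\nabla y)\ge\frac{c^2}4\int|\nabla y|^2 . \tag{5.7}$$

By density, (5.7) holds on $W_0^{1,2}$ of any ball. By fact 2 and weak lower semicontinuity of the norm, it remains true with $f^{qc}$ in place of $f$.

Now take $y=\varphi(\log|x|)\,|x|^{-d/2}x$. Here $\varphi$ is smooth, equals 1 on $[0,s]$, vanishes outside $[-1,s+1]$, and satisfies $|\varphi|,|\varphi'|\le2$. With $n=x/|x|$,

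$$\nabla y=|x|^{-d/2}\big(\tfrac d2\varphi Z_n+\varphi'\,n\otimes n\big).$$

By symmetry $f^{qc}(Z_n)=0$ for all $n$. So only the two transition shells contribute to $\int f^{qc}(\nabla y)$, and this integral is bounded independently of $s$. But $\int|\nabla y|^2$ grows linearly in $s$, a contradiction. ∎

We now treat the four cases, in order of difficulty.

**Case (a).** Here $\langle\mu\rangle=0$ and $d\ge3$. By (5.5), $L_{t_*,e_d}(e_1\odot e_2)=0$. So (5.4) holds with $k_0=e_1$.

**Case (d).** Since $B_\alpha=B_0+2\alpha A$, we can choose $\alpha$ with $B_\alpha=0$. The definition of $\sigma_d$ gives $(\sigma_*-1)^2=4\beta\sigma_*$, which says that the right side of (5.6) vanishes at $t_*$. Thus $H_\alpha=0$. By (5.5), $Z$ lies in the kernel of $L_{t_*,e_d}-\alpha T$. Hence $f(Z)=0$, and Lemma 4 applies.

**Case (c).** Take $\alpha=0$. The quantity $\omega=m\mu/(m+\mu)$ satisfies $\omega_1=\sigma_*\omega_0$, so $H_0=0$. Comparing $B_0=\langle\omega(1/\mu-1/m)\rangle$ with $1=\langle\omega(1/\mu+1/m)\rangle$ gives

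$$B:=B_0=\frac{1-Y}{1+Y}\in[0,1).$$

For a probability vector $w\in\mathbb R^d$, put

$$E(w)=\tfrac2dI-(1+B)\operatorname{diag}(w).$$

By (5.5), $f$ vanishes at each $E(e_j)=Z_{e_j}-B\,e_j\otimes e_j$.

As $\alpha=0$, both $f$ and $f^{qc}$ depend only on the symmetric part of their argument. So $f^{qc}$ is convex in the direction $e_i\otimes e_i-e_j\otimes e_j=(e_i+e_j)\odot(e_i-e_j)$. If $w_i,w_j>0$, then $w$ lies on a segment parallel to $e_i-e_j$ whose endpoints are probability vectors with smaller support. Induction on the size of the support gives $f^{qc}(E(w))=0$ for all $w$.

Choose the probability vector $w$ with

$$(1+B)\operatorname{diag}(w)=\tfrac{2B}dI+(1-B)\,e_d\otimes e_d .$$

Then $E(w)=(1-B)Z$. Hence $f^{qc}(Z)=0$, and Lemma 4 applies.

**Case (b).** Here $d\ge3$. Take $\alpha=\langle\mu\rangle=\mu_0-(\mu_1-\mu_0)/(\sigma_*-1)$. For $i=0,1$,

$$m_i+\alpha=\sigma_*^{\,i}\,\frac{m_1-m_0}{\sigma_*-1},\qquad \mu_i-\alpha=\sigma_*^{\,i}\,\frac{\mu_1-\mu_0}{\sigma_*-1}. \tag{5.8}$$

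It follows that $H_\alpha=0$ and

$$B:=B_\alpha=\frac{X-1}{X+1}\in(-1,0].$$

The coefficient of $|E^\circ|^2$ in (5.5) also vanishes. Therefore $f(E)=0$ for any diagonal $E$ that satisfies $\xi+B\eta=0$ relative to one of the directions $n=e_j$. In terms of the entries of $E$, this condition is

$$\lambda_j(E):=E_{jj}+\ell\sum_{i\ne j}E_{ii}=0,\qquad \ell=\frac{d-2+dB}{2(d-1)}>-\frac1{d-1}.$$

If $\ell=0$, then $L_{t_*,e_d}(e_1\otimes e_1)=\alpha T(e_1\otimes e_1)$. This matrix annihilates $e_1$, so (5.4) holds with $k_0=e_1$.

If $\ell\ne0$, observe that

$$\lambda_d(Z)=B\le0,\qquad\lambda_2(Z)=\tfrac2d+\ell\big(1-\tfrac2d\big)>0 .$$

Along the rank-one line $Z+s\,e_1\otimes e_1$, both $\lambda_2$ and $\lambda_d$ have slope $\ell$. So $s=0$ lies in the closed interval between their zeros, and $f$ vanishes at both ends of that interval. Hence $f^{qc}(Z)=0$, and Lemma 4 applies.

This proves the lower bound in Theorem 1.

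## 6. A series that attains the lower bound

### 6.1 The series

We translate the compliance, then the stiffness, and then apply the transformation of Eyre and Milton. The result is a series of the fractional linear type proposed in [1, Section 5.1] and [5, Section 14.9]. The two translations are those used to bound the effective bulk modulus [17]. What has to be found is the right combination of them.

For $E=w\odot k$ and $Jk=0$, the Cauchy–Schwarz inequality gives

$$(E,TE)=|E|^2-|\operatorname{tr}E|^2\ge0,\qquad (J,T^{-1}J)=|J|^2-\frac{|\operatorname{tr}J|^2}{d-1}\ge0. \tag{6.1}$$

The second form vanishes when $d=2$.

Call a pair $(a,b)$ *admissible* if $a\ge0$ and $-1/m_1<b<1/\mu_1$, with $b\ge0$ also required when $d\ge3$. For $L_0\le L\le L_1$, set

$$\hat L=(L^{-1}-bT^{-1})^{-1},\qquad\tilde L=\hat L-aT .$$

Since $L^{-1}-bT^{-1}\ge L_1^{-1}-bT^{-1}>0$, the map $L\mapsto\tilde L$ is well defined and preserves order. On isotropic tensors it acts by

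$$\hat m=\frac m{1+bm},\qquad\hat\mu=\frac\mu{1-b\mu},\qquad\tilde m=\hat m+a,\qquad\tilde\mu=\hat\mu-a .$$

In Section 6.2 we find an admissible pair for which

$$0<\tilde L_0\le\tilde L_1\le\sigma_*\tilde L_0. \tag{6.2}$$

Let $R=\sqrt{\sigma_*}\,\tilde L_0$. Consider the invertible change of variables $(E,J)\mapsto(p,q)$ on $\mathcal T\times\mathcal T$ given by

$$\tilde E=E-bT^{-1}J,\qquad \tilde J=J-aT\tilde E,$$

$$p=R^{-1/2}(\tilde J+R\tilde E),\qquad q=R^{-1/2}(\tilde J-R\tilde E).$$

Suppose $E$ is in the range of $\Gamma(k)$ and $J$ is in its kernel. Then $(E,J)=0$, and (6.1) gives

$$|p|^2-|q|^2=4\operatorname{Re}(\tilde J,\tilde E)=-4a(E,TE)-4b(1+ab)(J,T^{-1}J)\le0 .$$

Hence $|E|+|J|\le C|q|$ for such pairs, uniformly in $k$. The pairs form a space of dimension $\nu$, so they are parametrized by $q$. We may therefore write

$$p=\Upsilon(k)q,\qquad E=W(k)q,$$

with $\|\Upsilon(k)\|\le1$ and $W(k)$ bounded. Neither multiplier depends on the medium.

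Now let $E=G_Lh$ and $J=LE-h$, so that $\Gamma J=0$. The constitutive law becomes $\tilde J=\tilde L\tilde E-\hat LL^{-1}h$. Equivalently $q=Kp+Sh$, with the local operators

$$K=(R^{-1/2}\tilde LR^{-1/2}-I)(R^{-1/2}\tilde LR^{-1/2}+I)^{-1},\qquad S=(K-I)R^{-1/2}\hat LL^{-1}.$$

By (6.2), the spectrum of $R^{-1/2}\tilde LR^{-1/2}$ lies in $[\sigma_*^{-1/2},\sigma_*^{1/2}]$. Thus $\|K\|\le u(\sigma_*)$. Solving $q=K\Upsilon q+Sh$ gives

$$G_L=W\sum_{j=0}^\infty(K\Upsilon)^jS . \tag{6.3}$$

The first $N$ terms form a scheme of depth $N$, with error at most

$$\|W\|\,\sup_L\|S\|\ \frac{u(\sigma_*)^N}{1-u(\sigma_*)} .$$

They are computed by the iteration $q\mapsto K\Upsilon q+Sh$, which requires no enlargement of the space.

### 6.2 Choosing the translations

In case (a), take $a=b=0$. Then (6.2) holds because $m_1/m_0\le\mu_1/\mu_0$.

In case (b), take $b=0$ and let $a$ be the number $\alpha$ in (5.8). Then $\tilde L_1=\sigma_*\tilde L_0>0$. Since $\sigma_b$ lies between $\mu_1/\mu_0$ and $m_1/m_0$, the condition $XY\ge1$ gives $\sigma_b\ge\mu_1/\mu_0$. This says that $a\ge0$.

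In case (c), take $a=0$ and

$$b=\frac1{\mu_1}-\frac{1/\mu_0-1/\mu_1}{\sigma_*-1}.$$

Then

$$\frac1{\tilde\mu_1}=\frac{1/\mu_0-1/\mu_1}{\sigma_*-1},\qquad\frac1{\tilde m_1}=\frac{1/m_0-1/m_1}{\sigma_*-1}.$$

So $-1/m_1<b<1/\mu_1$, and again $\tilde L_1=\sigma_*\tilde L_0>0$. If $XY\ge1$, then $\sigma_c\ge\mu_1/\mu_0$ and hence $b\ge0$.

In case (d), consider the ratio

$$\frac{\hat m_1-\hat m_0}{\hat\mu_1-\hat\mu_0}=X\,\frac{(1-b\mu_0)(1-b\mu_1)}{(1+bm_0)(1+bm_1)} .$$

It decreases from $\infty$ to $0$ as $b$ runs through $(-1/m_1,1/\mu_1)$. Choose $b$ so that it equals 1. If $X\ge1$, then $b\ge0$. Put

$$a=\tfrac12(\hat\mu_0-\hat m_0)=\tfrac12(\hat\mu_1-\hat m_1).$$

Passing to the hatted moduli leaves $Y$ unchanged, so $Y=\hat\mu_0\hat\mu_1/(\hat m_0\hat m_1)$. Thus $Y\ge1$ gives $a\ge0$.

With these choices, $\tilde m_i=\tilde\mu_i=\frac12(\hat m_i+\hat\mu_i)>0$. Both translations leave $\beta$ unchanged, so

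$$\beta=\frac{(\tilde m_1-\tilde m_0)^2}{4\tilde m_0\tilde m_1}.$$

Hence $\tilde m_1/\tilde m_0=\sigma_d$. This establishes (6.2) in all cases.

It remains to bound $\sigma_*$. In case (d),

$$\sigma_d<4(1+\beta)=4\,\frac{m_1+\mu_0}{m_1+\mu_1}\cdot\frac{m_0+\mu_1}{m_0+\mu_0}<\frac{4\mu_1}{\mu_0}.$$

In any other case, decrease $m_0$ and increase $m_1$ until (d) holds. This enlarges the interval $\{L_0\le L\le L_1\}$, so it cannot decrease $\varepsilon_N$. By what has been proved, it cannot decrease $\sigma_*$ either. The proof of Theorem 1 is complete. ∎

### 6.3 How does the series compare with conjugate gradients?

The function $\Phi(\sigma)=(\sigma-1)^2/\sigma$ is increasing for $\sigma\geq1$, and

$$\Phi(\sigma_d)=4\beta,\qquad\Phi(\sigma_b)=\beta\,\frac{(1+X)^2}X,\qquad\Phi(\sigma_c)=\beta\,\frac{(1+Y)^2}Y .$$

So $\sigma_*<\min\{\sigma_b,\sigma_c\}$ whenever $X>1$ and $Y>1$.

This reflects a real difference in worst-case rates on the full interval $\mathcal L=\{L_0\le L\le L_1\}$. Consider $N$ steps of the strain-based conjugate gradient method with any fixed isotropic reference medium. By Lemma 1, a single polynomial in the preconditioned operator does at least as well in the worst case. On the uniform media $L_0+s\Delta$, $0\le s\le1$, the eigenvalue belonging to the strain $k\otimes k$ sweeps out an interval whose endpoints have ratio $\sigma_b$. Chebyshev's extremal property then forces an error of at least $c\,u(\sigma_b)^N$. For the stress formulation, the stress $I-k\otimes k/|k|^2$ gives $c\,u(\sigma_c)^N$ in the same way.

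The gain can be arbitrarily large. If $m_0\to0$ and $m_1\to\infty$ with the shear moduli fixed, then $\sigma_b$ and $\sigma_c$ diverge while $\sigma_*$ stays bounded. If instead $\mu_1\to\mu_0$ with the bulk moduli fixed, then $\sigma_*\to1$, in agreement with Hill's explicit solution, while $\sigma_b$ and $\sigma_c$ stay away from 1.

### 6.4 What if the medium is periodic?

On a periodic cell one usually has $\Gamma(0)=0$, and the second inequality in (6.1) can fail for the mean stress. The rate is nevertheless attainable.

Replace $\Gamma(0)$ by $\Gamma(e_1)$. The series (6.3) then converges at the rate $u(\sigma_*)$ to the corresponding operator $G_L'$. The desired field is $G_L'(h+\tau)$, where the constant $\tau$ in the range of $\Gamma(e_1)$ is chosen to make the mean strain vanish. This is a $d\times d$ linear system, which is positive definite uniformly over the media. It therefore suffices to run the series on $d+1$ sources. We have proved the lower bounds only on $\mathbb R^d$.

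## 7. Conclusion

Under the hypotheses of Theorem 2, no further subspace substitution, nonlocal reference medium or bounded adaptive choice of coefficients improves Milton's rate in the worst case. In elasticity the additional freedom that he points to does help, and Theorem 1 says exactly how much. In both settings the obstruction is a resonance of laminates at a volume fraction outside $[0,1]$.

These are worst-case statements. The hard geometries depend on the scheme and contain very thin layers, so faster convergence remains possible for restricted geometries or special sources. We have not determined the best rate for viscoelastic moduli. Nor have we determined it for two phases whose bulk and shear moduli are oppositely ordered, although (6.3) gives an upper bound there. Proposition 3 applies in both situations, and gives a lower bound for each resonance that can be found.
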